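# A short proof of the learnability of $k$-valued type-logical grammars

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of Fulop's theorem that $k$-valued type-logical grammars are identifiable in the limit from sentences labeled by lambda terms, provided the correspondence between syntactic and semantic types is finitary. It is shown that when the language of one grammar is contained in that of another, the first can use no type higher than the highest type of the second. Each language therefore has only finitely many $k$-valued sublanguages, which leaves no room for an accumulation point. The argument consists of one induction on sequent proofs and a count. It applies to all $k$-valued grammars, whether or not a discovery procedure produces them.

## 1 Introduction

A categorial grammar is *$k$-valued* when it gives each word at most $k$ types. Kanazawa [9] proved that the $k$-valued classical categorial grammars are learnable from strings in the sense of Gold [7]. This fails for the non-associative Lambek calculus [2], so richer data are needed. Fulop [5] took the data to be sentences labeled by lambda terms, allowed multimodal extensions of the calculus, and described a discovery procedure OUTL based on unification. His main result (Theorem 4.10 and Corollary 4.11 of [5]) is that, for a decidable type logic satisfying a finitarity condition, the languages of the $k$-valued grammars in the range of OUTL have no accumulation point and are thus learnable.

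We reprove this result in the following steps:

- The type logics and their term-labeled languages are defined.
- A proof with atomic axioms is shown to give its term the lowest possible types.
- It is deduced that each language has finitely many $k$-valued sublanguages, and a learner is written down.
- Two variants are treated: labels that display types, and the classical logic AB.

The closest earlier strategies are Fulop's own, which also counts lexicons, and that of Béchet and Foret [3], who learn non-associative Lambek grammars from generalized functor-argument structures by showing that a bound on arity leaves finitely many languages. Bonato and Retoré [4] learn Lambek grammars from proof frames, and Fulop [6] later treated term-labeled trees. Both of these works proceed by unification.

## 2 Type-logical grammar

The *primitive types* are a constant $s$ and variables $\alpha_1,\alpha_2,\dots$. *Syntactic types* are built from them with finitely many families of slashes $/,\backslash$ and modalities $\Diamond,\Box^{\downarrow}$, as in [5,11]. A *structure* is built from leaves $x:A$, with distinct term variables $x$, by the matching operations $(\Gamma\circ\Delta)$ and $\langle\Gamma\rangle$. The indices distinguishing the families are suppressed.

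**Definition 2.1** A *type logic* has the axioms $x:A\Rightarrow x:A$, the rules below, and the mirror images $(\backslash L)$, $(\backslash R)$ of the first two.

$$
\frac{\Delta\Rightarrow N:B\qquad \Gamma[y:A]\Rightarrow P:C}{\Gamma[(x:A/B)\circ\Delta]\Rightarrow P[y:=xN]:C}\,(/L)
\qquad
\frac{\Gamma\circ (y:B)\Rightarrow P:A}{\Gamma\Rightarrow \lambda y.P:A/B}\,(/R)
$$

$$
\frac{\Gamma[\langle x:A\rangle]\Rightarrow M:C}{\Gamma[x:\Diamond A]\Rightarrow M:C}\,(\Diamond L)
\qquad
\frac{\Gamma\Rightarrow M:A}{\langle\Gamma\rangle\Rightarrow M:\Diamond A}\,(\Diamond R)
$$

$$
\frac{\Gamma[x:A]\Rightarrow M:C}{\Gamma[\langle x:\Box^{\downarrow}A\rangle]\Rightarrow M:C}\,(\Box^{\downarrow}L)
\qquad
\frac{\langle\Gamma\rangle\Rightarrow M:A}{\Gamma\Rightarrow M:\Box^{\downarrow}A}\,(\Box^{\downarrow}R)
$$

It may also have any set of *structural rules*. These are one-premise schemata that keep the succedent type, and in which every leaf of the premise is a copy of a leaf of the conclusion. The term changes only in that each copy receives the variable of its original.

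As in [5], the logics are cut-free, so "proof" always means a proof by these rules. Decidability need not be assumed.

## 3 Learning data from semantics

### 3.1 Syntactic and semantic types

*Semantic types* are built from the primitive types by forming $a\leftarrow b$, the type of functions from $b$ to $a$. The translation $\tau$ fixes primitive types and forgets directions and modalities:

$$
\tau(A/B)=\tau(B\backslash A)=\tau(A)\leftarrow\tau(B),\qquad \tau(\Diamond A)=\tau(\Box^{\downarrow}A)=\tau(A).
$$

**Definition 3.1** A set $\mathcal T$ of syntactic types, closed under renaming of variables, is *finitary* when each semantic type is the translation of only finitely many members of $\mathcal T$.

This is the condition that Definition 3.2 of [5] places on the available types. It holds, for example, when the number of modalities in a type is bounded. We now fix a type logic, a finitary set $\mathcal T$, a finite vocabulary $V$ and a number $k$. A *grammar* $G$ is then determined by its lexicon, which gives each $w\in V$ a finite set $I_G(w)\subseteq\mathcal T$.

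### 3.2 Term-labeled languages

**Definition 3.2** Suppose $\Gamma\Rightarrow M:s$ is provable, where the leaves of $\Gamma$ are $x_1:A_1,\dots,x_n:A_n$ in that order and $A_i\in I_G(w_i)$. Suppose also that every $x_i$ occurs in $M$ and that $M$ has no vacuous abstraction. Then $G$ *generates* the term-labeled string

$$
M[x_1:=\mathbf w_1,\dots,x_n:=\mathbf w_n]:\langle w_1,\dots,w_n\rangle,
$$

where $\mathbf w$ is the constant for the word $w$. The set of all these is $\Lambda L(G)$.

The two conditions on $M$ are automatic unless a structural rule discards material; for such a logic they are part of what we mean by a label. Labels are $\beta$-normal, and they are taken as the proofs deliver them, without subsequent $\eta$-reduction. They are the *unsubtyped* labels of [5]. Subtyped labels are covered in Section 4.2.

**Definition 3.3** A *typing* of a term gives a semantic type to each occurrence of a subterm, so that:

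(i) if $PQ$ has type $a$ and $Q$ has type $b$, then $P$ has type $a\leftarrow b$;

(ii) $\lambda y.P$ has a type $a\leftarrow b$, where $P$ has type $a$ and every occurrence of $y$ bound there has type $b$.

Different occurrences of a free variable or constant may have different types, so the names of these symbols are irrelevant to a typing. By inspection of the rules, a proof of $\Gamma\Rightarrow M:C$ yields a typing in which $M$ has type $\tau(C)$ and each $x:A$ of $\Gamma$ has type $\tau(A)$ wherever it occurs.

## 4 Learnability of $k$-valued lexicons

**Definition 4.1** [7] A class $\mathcal G$ of grammars is *learnable* when there is a function from finite sequences of term-labeled strings to grammars which, on every enumeration of any $L\in\Lambda L(\mathcal G)$, converges to a grammar in $\mathcal G$ generating $L$.

**Definition 4.2** [5,10] A member $L$ of a class $\mathcal L$ of languages is an *accumulation point* when it is the union of finite sets $S_0\subseteq S_1\subseteq\cdots$ such that, for every $i$, some $L'\in\mathcal L$ satisfies $S_i\subseteq L'\subsetneq L$.

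### 4.1 The main result

**Definition 4.3** The *height* $h$ of a primitive type is $0$, and $h(a\leftarrow b)=1+\max(h(a),h(b))$. For a syntactic type, $h(A)=h(\tau(A))$. For a grammar, $h(G)$ is the greatest height of a type it assigns, or $0$ if it assigns none.

Call a proof *atomic* when all its axioms have primitive types. Every proof can be made atomic, because an axiom for a compound type follows from the axioms for its immediate subtypes. For a slash or $\Box^{\downarrow}$, apply the left rule and then the right rule; for $\Diamond$, reverse the order. This changes the final sequent only by $\eta$-expanding its term, which neither removes a free variable nor creates a vacuous abstraction.

The next lemma is a form of the familiar observation that a long normal term displays the shape of its types (see [8] for background).

**Lemma 4.4** *Let $\Gamma\Rightarrow M:C$ have an atomic proof, where $M$ has no vacuous abstraction. In every typing of $M$:*

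*(a) the type of $M$ has height at least $h(C)$;*

*(b) for each $x:A$ in $\Gamma$, the type of every occurrence of $x$ has height at least $h(A)$.*

**Proof.** We use induction on the proof. For an axiom the bounds are $0$. Modal and structural rules change no heights and at most rename free variables in the term. By symmetry, two cases remain.

$(/R)$. Here $M=\lambda y.P$ has some type $a\leftarrow b$. Then $P$ has type $a$, and $y$ occurs in $P$ with type $b$. The induction hypothesis gives (b), together with $h(a)\ge h(A)$ and $h(b)\ge h(B)$. Hence $h(a\leftarrow b)\ge h(A/B)$, which is (a).

$(/L)$. Here $M=P[y:=xN]$. The typing restricts to each copy of $N$. It also types $P$, if each occurrence of $y$ receives the type of the copy of $xN$ replacing it. The induction hypothesis gives (a), and gives (b) for all variables except $x$. An occurrence of $x$ has type $a\leftarrow b$, where $a$ is the type of an occurrence of $y$ and $b$ is that of a copy of $N$. By the induction hypothesis $h(a)\ge h(A)$ and $h(b)\ge h(B)$, so $h(a\leftarrow b)\ge h(A/B)$. □

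**Theorem 4.5** *For every grammar $G$ there is a finite set $F(G)$ of grammars such that every $k$-valued language contained in $\Lambda L(G)$ is generated by a member of $F(G)$. Consequently, no class of languages generated by $k$-valued grammars has an accumulation point.*

**Proof.** Put $m=h(G)$, and let $H$ be $k$-valued with $\Lambda L(H)\subseteq\Lambda L(G)$. Delete the entries of $H$ that are never used in generating a term-labeled string. This preserves its language.

Each remaining entry $A\in I_H(w)$ is used in an atomic proof of some member of $\Lambda L(H)$. That member is also generated by $G$, so its term has a typing in which all constants have types of height at most $m$. Lemma 4.4(b) gives $h(A)\le m$. Thus $h(H)\le m$.

It follows that $H$ contains at most $r=k|V|2^m$ occurrences of primitive types. Renaming variables preserves the language, so we may assume that only $s,\alpha_1,\dots,\alpha_r$ occur. Let $F(G)$ be the set of $k$-valued grammars of height at most $m$ over these primitive types. There are finitely many semantic types of height at most $m$ over them, and each has finitely many preimages in $\mathcal T$. Hence $F(G)$ is finite.

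For the last assertion, let $L$ belong to the class and be the union of $S_0\subseteq S_1\subseteq\cdots$. For each of the finitely many $L'\subsetneq L$ in the class, choose a member of $L\setminus L'$. Some $S_i$ contains all the chosen members, and so is contained in no such $L'$. □

Taking the grammars to lie in the range of OUTL gives Theorem 4.10 of [5]. Learnability is deduced there from a general characterization by accumulation points [10]. Here a learner can be given directly, following Angluin's method of tell-tale sets [1].

**Corollary 4.6** *Every class $\mathcal G$ of $k$-valued grammars is learnable.*

**Proof.** Assume $\mathcal G$ is non-empty. List it as $G_1,G_2,\dots$, with repetitions allowed, and list all term-labeled strings as $e_1,e_2,\dots$. After $n$ examples, forming a set $D$, say that $G$ *passes* when $D\subseteq\Lambda L(G)$ and

$$
\Lambda L(G)\cap\{e_1,\dots,e_n\}\subseteq\Lambda L(H)\quad\text{for all }H\in F(G)\text{ with }D\subseteq\Lambda L(H).
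$$

Output the first of $G_1,\dots,G_n$ that passes, or $G_1$ if none does. Let the examples enumerate $L\in\Lambda L(\mathcal G)$, and fix $G\in\mathcal G$.

- If $L\not\subseteq\Lambda L(G)$, then $G$ fails once $D$ contains an example outside $\Lambda L(G)$.
- If $L\subsetneq\Lambda L(G)$, then $L=\Lambda L(H)$ for some $H\in F(G)$. So $G$ fails once $\{e_1,\dots,e_n\}$ meets $\Lambda L(G)\setminus L$.
- If $L=\Lambda L(G)$, then $G$ passes for all large $n$. Indeed $F(G)$ is finite, so eventually each of its members whose language contains $D$ also contains $L$.

The output therefore converges to the first $G_j$ generating $L$. □

This contains Corollary 4.11 of [5]. The learner is moreover an algorithm whenever $\mathcal G$ is recursively enumerable, the relation $e\in\Lambda L(G)$ is decidable, and the finite sets $\mathcal T\cap\tau^{-1}(a)$ can be computed.

### 4.2 Two variants

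*Subtyped labels.* Principal types are determined by the bare term, so displaying them changes nothing. Suppose instead that labels display the translations of the types in the proof. An inclusion of languages survives the erasure of types, so the bound $h(H)\le h(G)$ stands. If labels are identified up to renaming of type variables, the count stands too. If they are not, no renaming is needed: the primitive types of the pruned $H$ appear in its labels, and so are among those of $G$.

*The classical logic.* In proving a negative result, [5] also treats AB as a type logic. AB has only slash types, the axioms, and the rules $(/L)$ and $(\backslash L)$, so its axioms cannot be expanded. The theorem holds here as well, by an argument in the spirit of Kanazawa's treatment of useless types [9]. We may allow all slash types, since they form a finitary set.

**Proposition 4.7** *Theorem 4.5 and Corollary 4.6 hold for AB.*

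**Proof.** Let $H$ be $k$-valued with $\Lambda L(H)\subseteq\Lambda L(G)$, and put $m=h(G)$. Consider the proofs by which $H$ generates its language. Each antecedent type in them is a lexical type with its first $j$ arguments removed, for some $j$, and stands for a subterm $\mathbf wN_1\cdots N_j$ of the label. If a rule decomposes that type, this occurrence of $\mathbf w$ takes a further argument. Since $G$ types the same label, $j<m$. So the set $S$ of types decomposed in any of these proofs has at most $k|V|m$ members.

Define $A^*$ as follows. Primitive types are unchanged. For members of $S$, put $(A/B)^*=A^*/B^*$ and $(B\backslash A)^*=B^*\backslash A^*$. Any other type $A$ becomes a fresh variable $\alpha_A$. Applying $*$ turns each of the proofs considered into a proof for the resulting $k$-valued grammar $H^*$. Conversely, substituting $A$ for $\alpha_A$ turns proofs for $H^*$ into proofs for $H$. Neither operation changes labels, so $\Lambda L(H^*)=\Lambda L(H)$.

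The slashes along a branch of $A^*$ come from distinct members of $S$, so $h(H^*)\le k|V|m$. The count in Theorem 4.5 now applies with this bound in place of $m$, and the remaining arguments are unchanged. □

## 5 Concluding remarks

The argument of [5] passes through general form semantic lexicons, the absence of useless types in the output of OUTL, and a bound on the number of lexicons associated with a sample (Lemma 4.9 there). The last step is delicate, because generating a given sample does not bound the types of a lexicon. For every $A$, the lexicon

$$
I(\text{John})=\{A\},\qquad I(\text{sings})=\{A\backslash s\}
$$

generates $\mathbf{sings}(\mathbf{John}):\langle\text{John},\text{sings}\rangle$, and every one of its subtypes is used in an atomic proof.

What bounds $A$ is the rest of the language. With $A=\alpha_1/\alpha_2$ the lexicon also generates the label $\mathbf{sings}(\lambda y.\mathbf{John}\,y)$, which is unavailable to a grammar giving *John* only primitive types. Lemma 4.4 is the general form of this observation. Because it compares two grammars directly, the proof needs no analysis of the discovery procedure, no unification, and none of the theory of finite elasticity used in [9].

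## References

[1] Angluin, D., *Inductive inference of formal languages from positive data*, Information and Control **45** (1980), pp. 117–135.

[2] Béchet, D. and A. Foret, *$k$-valued non-associative Lambek categorial grammars are not learnable from strings*, in: *Proceedings of the 41st Annual Meeting of the Association for Computational Linguistics*, 2003, pp. 351–358.

[3] Béchet, D. and A. Foret, *$k$-valued non-associative Lambek grammars are learnable from generalized functor-argument structures*, Theoretical Computer Science **355** (2006), pp. 139–152.

[4] Bonato, R. and C. Retoré, *Learning Lambek grammars from proof frames* (2013), arXiv:1310.0576.

[5] Fulop, S. A., *Learnability of type-logical grammars*, Electronic Notes in Theoretical Computer Science **53** (2001).

[6] Fulop, S. A., *Grammar induction by unification of type-logical lexicons*, Journal of Logic, Language and Information **19** (2010), pp. 353–381. Erratum in **20** (2011), pp. 135–136.

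[7] Gold, E. M., *Language identification in the limit*, Information and Control **10** (1967), pp. 447–474.

[8] Hindley, J. R., "Basic Simple Type Theory," Cambridge University Press, 1997.

[9] Kanazawa, M., *Identification in the limit of categorial grammars*, Journal of Logic, Language and Information **5** (1996), pp. 115–155.

[10] Kapur, S., "Computational Learning of Languages," Ph.D. thesis, Cornell University (1991).

[11] Moortgat, M., *Categorial type logics*, in: J. van Benthem and A. ter Meulen, editors, *Handbook of Logic and Language*, Elsevier, 1997.
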